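# ASYMPTOTICALLY EFFICIENT ADAPTIVE CONTROL OF MARKOV CHAINS WHOSE UNKNOWN PARAMETER JUMPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain on a general state space is controlled by choosing among finitely many stationary control laws. Its transitions depend on an unobserved parameter, which lies in a compact metric space and jumps with a small probability $\epsilon$ at each step. Let $R(\epsilon)$ be the least long-run average regret over all adaptive rules. We prove that $R(\epsilon)/\sqrt\epsilon$ converges, identify the limit, and construct rules that attain it. The limit is positive exactly when the parameter can jump into the Graves–Lai bad set of its current value. For bandits whose arms have two hidden states we evaluate it in closed form. If the parameter set is finite and no such jump is possible, then $R(\epsilon)=O(\epsilon\log(1/\epsilon))$. Under conditions on identifiability and switching, the exact constant in this case is given by a linear program that couples Lorden's detection bound with the Graves–Lai program. For infinite parameter sets, every exponent between $1/2$ and $1$ occurs.

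**Key words.** adaptive control of Markov chains, time-varying parameters, dual control, change detection, restless bandits, ladder variables

**AMS subject classifications.** 93C40, 93E20, 93E35, 62L10, 60G50

## 1. Introduction and background.

Let $\{X_t,t\ge0\}$ be a controlled Markov chain on a measurable space $S$, and let $G$ be a finite set of at least two stationary control laws. Under the law $g$ and the parameter $\theta\in\Theta$, the chain has transition density $p^g_\theta(x,y)$ with respect to a probability measure $M$. Its stationary distribution is $\pi^g_\theta$ and its average reward is $\mu_\theta(g)=\int r(x,g(x))\,d\pi^g_\theta(x)$. Put

$$\Delta_\theta(g)=\max_{g'}\mu_\theta(g')-\mu_\theta(g),\qquad I^g(\theta,\lambda)=\iint p^g_\theta\log\frac{p^g_\theta}{p^g_\lambda}\,dM(y)\,d\pi^g_\theta(x).$$

Let $\delta(\theta)$ be the difference between the two largest of the numbers $\mu_\theta(g)$. When $\delta(\theta)>0$, write $g_\theta$ for the optimal law and define the *bad set*

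$$B(\theta)=\{\lambda: I^{g_\theta}(\theta,\lambda)=0,\ \Delta_\lambda(g_\theta)>0\}.$$

We speak of the *independent case* when $p^g_\theta(x,y)$ does not depend on $x$. This is a structured bandit problem.

Graves and Lai [13], extending [18] and [1], solved the problem in which $\theta$ is fixed. Under regularity conditions and a restriction on switching, the optimal regret over $n$ steps is $(c(\theta)+o(1))\log n$, where

$$c(\theta)=\inf\Big\{\sum_g\eta_g\Delta_\theta(g):\ \eta\ge0,\ \sum_g\eta_gI^g(\theta,\lambda)\ge1\text{ for all }\lambda\in B(\theta)\Big\}.\tag{1.1}$$

A main reason for making a controller adaptive, however, is that the plant changes. We determine the balance between control and information in that situation.

Let $Q$ be a Markov kernel on $\Theta$ with invariant distribution $F$, and let $\theta_{-1}\sim F$. At each time $t$ a *jump* occurs with probability $\epsilon$, and $\theta_t$ is then drawn from $Q(\theta_{t-1},\cdot)$. Otherwise $\theta_t=\theta_{t-1}$. This process is unobserved and is not influenced by the states or controls. The value $\theta_t$ governs the transition from $X_t$ to $X_{t+1}$.

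A rule $\phi$ chooses $\phi_t\in G$ from the observed past, possibly with randomization. As in [13], the loss has a suboptimality term and a switching cost:

$$\ell_\theta(x,g',g)=\Delta_\theta(g)+a_\theta(x,g',g).$$

The object of study is

$$R(\epsilon)=\inf_\phi R(\epsilon,\phi),\qquad R(\epsilon,\phi)=\limsup_{n\to\infty}\frac1nE\sum_{t<n}\ell_{\theta_t}(X_t,\phi_{t-1},\phi_t).\tag{1.2}$$

The following conditions are assumed throughout.

**(A1)** For some $\alpha>0$, $\alpha\le p^g_\theta\le\alpha^{-1}$. The reward $r$ is bounded. The cost $a_\theta(x,g',g)$ is bounded and nonnegative, vanishes when $g=g'$, and is continuous in $\theta$ uniformly in $x$.

**(A2)** Let $d^g(\theta,\lambda)=\sup_{x,y}|\log(p^g_\theta/p^g_\lambda)|$. Then $d=\max_gd^g$ is a metric under which $\Theta$ is compact, and $I^g(\theta,\lambda)=0$ only if $d^g(\theta,\lambda)=0$.

**(A3)** $F\{\delta(\theta)\le x\}\le Cx$ for all $x>0$.

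Here and below $c$ and $C$ denote positive constants, and

$$u=\log(1/\epsilon).$$

Condition (A1) is a Doeblin condition, so Poisson's equation for a bounded function has a solution that is bounded uniformly in $g$ and $\theta$. It also makes $\mu_\theta(g)$ and $I^g(\theta,\lambda)$ continuous for $d$.

The criterion (1.2) covers actual rewards as well. Let $h^g_\theta$ solve Poisson's equation for the reward, and suppose that each switch carries a charge $a_0\ge2\sup|h^g_\theta|$. The shortfall in net reward then equals (1.2) up to $O(\epsilon)$, with $a_\theta=a_0+h^{g'}_\theta(x)-h^g_\theta(x)$ for $g\ne g'$. For ordinary bandits no charge is needed.

### 1.1. Ideas from bandit theory and change detection.

Later work on (1.1), such as [8], [9] and [23], keeps the parameter fixed. For bandits with abrupt changes, the algorithms of [2], [3] and [7] have regret of square-root order up to logarithmic factors. Garivier and Moulines [12] showed that a square root is unavoidable, because an inferior arm can improve while it is not being played. These results concern orders of magnitude.

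For two-state arms observed without noise, Guha, Munagala and Shi [14] approximate the optimal reward within a constant factor. Keller and Rady [15] study experimentation in a two-state diffusion model. Zhou, Xiong, Chen and Gao [24] use the optimal value of a hidden regime model as a benchmark for learning. To our knowledge, the exact asymptotics of that value have not been found, even for noisy bandits.

Without control, Khasminskii and Zeitouni [16] showed that a slowly jumping hidden chain can be tracked with error of order $\epsilon u$, and found the constant. The underlying detection delay is that of Lorden [19]. Detection of one change with costly observations is treated in [5] and [10], and square-root laws for noiseless inspection go back to [6]. We also borrow the statistic of Shiryaev [22], window-limited detection [17], and the combination of detection with isolation [20].

### 1.2. The cost of tracking a parameter.

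A parameter value lasts about $1/\epsilon$ steps, so (1.1) suggests a regret of order $\epsilon u$. The true order depends on how much mass $Q(\theta,\cdot)$ puts on or near $B(\theta)$. Our main result (Theorem 3) is

$$\lim_{\epsilon\to0}\frac{R(\epsilon)}{\sqrt\epsilon}=\int\kappa(\theta)\,dF(\theta)<\infty.\tag{1.3}$$

Here $\kappa(\theta)$ is the value of a surveillance problem in which $\theta$ is known and $\epsilon$ does not appear. It is positive if and only if $Q(\theta,B(\theta))>0$. No continuity of $Q$ or $\kappa$ is required. There is no logarithmic factor in (1.3), and switching costs enter the leading constant, whereas they do not affect (1.1).

For finite $\Theta$, Theorem 4 treats the case in which the limit (1.3) vanishes. Theorem 5 gives the intermediate exponents that arise for infinite $\Theta$.

The results have three limitations. The rules use $\epsilon$ and $Q$. We have a closed form for $\kappa$ only in the situation of Theorem 1(iii). In the intermediate regime we determine $R(\epsilon)$ only within a logarithmic factor.

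## 2. Hidden jumps, a surveillance problem, and asymptotic lower bounds for the regret.

Fix $\theta$ with $\delta(\theta)>0$. Weight the jumps into the bad set by the loss that they cause:

$$m_\theta(d\lambda)=\Delta_\lambda(g_\theta)\,1_{B(\theta)}(\lambda)\,Q(\theta,d\lambda).$$

A *plan* $\psi$ has a finite length $K$, an initial state $X_0$ and an initial law $g_{-1}$. At step $k<K$ it chooses, from the past and possibly at random, a law $g_k$ and a bounded *waiting time* $s_k\ge0$. We require $s_k=0$ unless $g_k=g_\theta$. The next state has density $p^{g_k}_\theta(X_k,\cdot)$. Define

$$Z_0(\lambda)=0,\qquad Z_{k+1}(\lambda)=(Z_k(\lambda)+s_k)\,\frac{p^{g_k}_\lambda}{p^{g_k}_\theta}(X_k,X_{k+1}).$$

The cost and duration of the plan are

$$\Gamma_\theta(\psi)=E_\theta\sum_{k<K}\Big\{\ell_\theta(X_k,g_{k-1},g_k)+\int\Big(s_kZ_k(\lambda)+\frac{s_k^2}2\Big)m_\theta(d\lambda)\Big\},\qquad D_\theta(\psi)=E_\theta\sum_{k<K}s_k.$$

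The least long-run cost per unit of waiting time is

$$\kappa(\theta)=\sup\{v\ge0:A_v(\theta)<\infty\},\qquad A_v(\theta)=\sup_\psi\,[vD_\theta(\psi)-\Gamma_\theta(\psi)].\tag{2.1}$$

A wait $s$ stands for $s/\sqrt\epsilon$ uses of $g_\theta$, and $Z$ is the rescaled likelihood of an unnoticed jump.

For a fixed plan and a fixed optimal law, $\Gamma$ and $D$ are continuous in the pair $(\theta,m_\theta)$, with the weak topology on measures. Hence $A_v(\theta)$ is lower semicontinuous in $(v,\theta,m_\theta)$, and $\kappa$ is measurable. The next theorem is proved in section 4.

**THEOREM 1.** (i) *If $m_\theta=0$ then $\kappa(\theta)=0$. If every switch costs at least $a\ge0$, then $\kappa(\theta)^2\ge2m_\theta(\Theta)(\delta(\theta)+2a)$.*

(ii) *In the independent case, $\kappa(\theta)\ge2\int\sqrt f\,dm_\theta$ for every bounded measurable $f\ge0$ such that*

$$\int I^g(\theta,\lambda)f(\lambda)\,m_\theta(d\lambda)\le\Delta_\theta(g)\quad\text{for all }g.\tag{2.2}$$

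(iii) *In the independent case without switching costs, suppose that $m_\theta=\sum_{g\in G'}m_g\delta_{\lambda_g}$, where $G'\subset G$, $m_g>0$, and $\lambda_g$ differs from $\theta$ only under the law $g$. Let $V_n^g$ be the likelihood ratio of $\lambda_g$ to $\theta$ after $n$ uses of $g$. Then*

$$\kappa(\theta)=\sum_{g\in G'}\omega_g\sqrt{2m_g\Delta_\theta(g)},\qquad \omega_g=\exp\Big\{\sum_{n\ge1}\frac1{2n}E_\theta\big[1-(1-V^g_n)_+^2\big]\Big\}.\tag{2.3}$$

Condition (2.2) says that $f\,dm_\theta$ is feasible for the dual of the Graves–Lai program (1.1). That dual maximizes $\int f\,dm_\theta$, while (ii) maximizes $2\int\sqrt f\,dm_\theta$. In the setting of (iii), the bound (ii) becomes exact as the signals grow weak.

*Example 1.* Suppose that arm $g$ of a bandit is either low or high, with mean $\mu_g^-$ or $\mu_g^+$, and that all these means are distinct. Each jump changes one arm, and a low arm $g$ becomes high with probability $\epsilon q_g$ per step. There are no switching costs. Writing $\mu^*$ for the current best mean, we obtain from (1.3) and (2.3)

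$$\frac{R(\epsilon)}{\sqrt\epsilon}\to E_F\sum_{g\text{ low}}\omega_g\sqrt{2q_g(\mu_g^+-\mu^*)_+(\mu^*-\mu_g^-)}.$$

For instance, let one Bernoulli arm have known mean $\mu_0$. Let the mean of a second flip between $p$ and $1-p$ with probability $\epsilon$, where $0<p<\mu_0<1-p$. Formula (4.4) below gives $\omega=1/(1-2p)$, so

$$R(\epsilon)\sim\frac{\sqrt{(\mu_0-p)(1-p-\mu_0)\,\epsilon/2}}{1-2p}.$$

For $\mu_0=1/2$ this is $\sqrt{\epsilon/8}$, whatever the value of $p$.

We next consider models without jumps into the bad set. Call $\lambda\ne\theta$ a *successor* of $\theta$ if $Q(\theta,\lambda)>0$. Call it a *twin* of $\theta$ if $g_\lambda=g_\theta$ and $I^{g_\theta}(\theta,\lambda)=0$.

**(B1)** $\Theta$ is finite, and $F(\theta)>0$ and $Q(\theta,B(\theta))=0$ for every $\theta$.

**(B2)** There are no twins.

For a successor $\lambda$ of $\theta$, let $c(\theta,\lambda)$ be the minimum of $\sum_g\eta_g\Delta_\lambda(g)$ over $\eta\ge0$ subject to

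$$\eta_{g_\theta}I^{g_\theta}(\lambda,\theta)\ge1,\qquad \sum_g\eta_gI^g(\lambda,\nu)\ge1,\qquad \sum_g\eta_gI^g(\lambda,\theta)\ge2,\tag{2.4}$$

where $\nu$ ranges over the other successors of $\theta$. Put

$$c^*=\sum_\theta\sum_{\lambda\text{ successor of }\theta}F(\theta)Q(\theta,\lambda)c(\theta,\lambda).$$

The first constraint is Lorden's. Since $\eta_{g_\lambda}$ costs nothing, under (B2) the second matters only for $\nu\in B(\lambda)$, as in (1.1). Likewise the third matters only if $\theta\in B(\lambda)$.

*Example 2.* Let the means of two Bernoulli arms move cyclically through $\theta=(.8,.5)$, $\lambda=(.2,.5)$ and $(.2,.4)$. Then (B1) and (B2) hold, and $\theta\in B(\lambda)$. Hence $c(\theta,\lambda)=2(.3)/I^1(\lambda,\theta)$, which is twice the cost of detection alone. The reason is that a false alarm here would not correct itself.

Finally, consider jumps that land near the bad set. Let

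$$\Psi_\theta(x)=Q(\theta,\{\lambda:g_\lambda\ne g_\theta,\ I^{g_\theta}(\theta,\lambda)\le x\}).$$

**(C)** We have $\inf\delta>0$, and $\Theta$ can be covered by $O(\rho^{-C})$ balls of radius $\rho$. For some $0<\gamma<1$, $\Psi_\theta(x)\le Cx^\gamma$ for all $\theta$ and $x$. On a set of positive $F$-measure, $\Psi_\theta(x)\ge cx^\gamma$ for $0<x\le1$.

*Example 3.* Take two Bernoulli arms.

(a) Let the means be uniform on $[.25,.75]^2$, and let a jump redraw one of them, chosen at random. Then (A3) holds and the limit (1.3) is positive.

(b) Let a jump redraw both means, uniformly on the part of that square where they differ by at least $.1$. Then (C) holds with $\gamma=1/2$.

(c) Let $\Theta=[.4,.6]\times\{.2,.8\}$. Let $(x,.8)$ jump to $(x',.2)$ with $x'$ uniform. Let $(x,.2)$ jump to $(x',.8)$ with density proportional to $|x'-x|^{2\gamma-1}$. Then (C) holds with the given $\gamma\in(0,1)$.

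**THEOREM 2.** (i) $\liminf R(\epsilon)/\sqrt\epsilon\ge\int\kappa\,dF$.

(ii) *Under* (B1), *$\liminf R(\epsilon)/(\epsilon u)>0$ if some jump changes the optimal law. Under* (B1) *and* (B2) *there is a constant $b_0$, equal to $0$ in the independent case, such that $\liminf R(\epsilon)/(\epsilon u)\ge c^*$ whenever every switch costs at least $b_0$. For arbitrary switching costs, the same bound holds for rules whose expected switching frequency is $o(\epsilon u)$.*

(iii) *Under* (C), *$R(\epsilon)\ge c\,\epsilon^{1/(2-\gamma)}$ for small $\epsilon$.*

*Proof.* Divide time into windows of $N$ steps, where $\epsilon N\to0$. Condition on everything before a window, including the last parameter value $\theta$, whose distribution is $F$. Number the steps of the window from $0$.

Let $P_\theta$ refer to no jump. Let $P_{j,\lambda}$ refer to the parameter $\theta$ before time $j$ and $\lambda$ from then on. Let $\mathcal L_j$ be the loss from time $j$ to the end of the window, and put

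$$W_\theta=E_\theta\mathcal L_0+\epsilon\sum_{j<N}\int E_{j,\lambda}\mathcal L_j\,Q(\theta,d\lambda).$$

Separating the cases of no jump, one jump and several jumps gives

$$(1-\epsilon)^NW_\theta\le\text{conditional expected loss in the window}\le W_\theta+C\epsilon^2N^3.\tag{2.5}$$

The lower bounds for $W_\theta$ below are uniform in the rule and in the past.

(i) Take $N=\lceil\epsilon^{-2/3}\rceil$. The rule defines a plan $\psi$ with $g_t=\phi_t$ and $s_t=\sqrt\epsilon\,1\{\phi_t=g_\theta\}$. Let $V_{j,t}(\lambda)$ be the likelihood ratio of $\lambda$ to $\theta$ for the transitions between times $j$ and $t$. Then

$$E_{j,\lambda}\mathcal L_j\ge\Delta_\lambda(g_\theta)\sum_{t\ge j}E_\theta\big[V_{j,t}(\lambda)1\{\phi_t=g_\theta\}\big].$$

Since $Z_t=\sum_{j<t}s_jV_{j,t}$, it follows that $W_\theta\ge\Gamma_\theta(\psi)$. Each use of another law costs at least $\delta(\theta)$, so $D_\theta(\psi)\ge\sqrt\epsilon\,(N-W_\theta/\delta(\theta))$. For $v<\kappa(\theta)$, (2.1) now gives

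$$W_\theta\,(1+v\sqrt\epsilon/\delta(\theta))\ge vN\sqrt\epsilon-A_v(\theta).$$

As $N\sqrt\epsilon\to\infty$, Fatou's lemma proves (i).

(ii) Take $N=\lfloor1/(\epsilon u^2)\rfloor$ and $n=\lfloor N/u\rfloor$. We may assume $W_\theta\le C\epsilon Nu$, since otherwise there is nothing to prove. Then $E_\theta\mathcal L_0=O(1/u)$, and $\sum_jE_{j,\lambda}\mathcal L_j=O(Nu)$ for each successor $\lambda$.

Let $\sigma$ be the first time at which a law other than $g_\theta$ is used, and let $H_j=\{j\le\sigma<j+u^3\}$. Let $H^*$ be the event that such laws are used at least $n/2$ times. Then $P_\theta(\sigma<N)\to0$ and $P_\theta(H^*)=O(1/n)$. Each path belongs to at most $u^3+1$ of the events $H_j$. By Markov's inequality, all but $o(N)$ values of $j$ satisfy $j\le N-n$ and

$$P_\theta(H_j)\le\frac{u^4}N,\qquad P_\theta(H_j\cap H^*)\le\frac{u^4}{nN},\qquad E_{j,\nu}\mathcal L_j\le u^2\ \text{ for all successors }\nu.\tag{2.6}$$

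Fix such a $j$ and a successor $\lambda$. Under $P_{j,\lambda}$, let $u\eta_g$ be the expected number of uses of $g$ in $[j,j+n)$, and let $\bar S$ be the expected number of switches there. By Poisson's equation, the divergence of $P_{j,\lambda}$ from $P_{j,\nu}$ up to time $j+n$ is

$$u\sum_g\eta_gI^g(\lambda,\nu)+O(1+\bar S).$$

This includes $\nu=\theta$, and the error term is absent in the independent case. We use the inequality $\mathrm{KL}(P,P')\ge P(H)\log(1/P'(H))-\log2$ three times.

First, suppose that $g_\lambda\ne g_\theta$. Then $P_{j,\lambda}(H_j)\to1$ by (2.6). Stop the observations at $(\sigma\vee j)\wedge(j+n)$, so that only $g_\theta$ is used after $j$. The inequality gives $\eta_{g_\theta}I^{g_\theta}(\lambda,\theta)\ge1-o(1)$. This proves the first assertion of (ii).

Second, let $H'$ be the event that $g_\lambda$ is used at least $n/2$ times in $[j,j+n)$. Then $P_{j,\lambda}(H')\to1$. For a successor $\nu\in B(\lambda)$ we have $P_{j,\nu}(H')=O(u^2/n)$, so the divergence from $P_{j,\nu}$ is at least $(1-o(1))u$.

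Third, if $\theta\in B(\lambda)$ then $g_\lambda\ne g_\theta$ and $H'\subset H^*$. The event $H_j\cap H'$ shows that the divergence from $P_\theta$ is at least $(2-o(1))u$.

By (B2), the remaining constraints in (2.4) can be met at no cost by increasing $\eta_{g_\lambda}$. Thus $\eta$ satisfies (2.4) up to a deficit $o(1)+C\bar S/u$. Adding a constant multiple of the deficit to every coordinate makes it feasible. Therefore

$$u\sum_g\eta_g\Delta_\lambda(g)+b_0\bar S\ge(c(\theta,\lambda)-o(1))u$$

for a constant $b_0$ that does not depend on the switching costs. Summing over $j$ and $\lambda$ gives the second assertion. The third follows by adding $b_0$ to every switching cost.

(iii) Take $N=\lceil\epsilon^{-1/(2-\gamma)}\rceil$, and let $\theta$ lie in the set specified in (C). Let $H$ be the event that only $g_\theta$ is used. If $P_\theta(H)<3/4$, then $W_\theta\ge c$.

Otherwise, take $j\ge1$ and $\lambda$ with $I^{g_\theta}(\theta,\lambda)\le c_1/N$. By (A1), the divergence of $P_\theta$ from $P_{j,\lambda}$ up to the first use of another law is at most $Cc_1$. For small $c_1$, Pinsker's inequality gives $P_{j,\lambda}(H)\ge1/2$. Hence $W_\theta\ge c\epsilon N^2\Psi_\theta(c_1/N)\ge c'$. In both cases the loss per step is at least a constant multiple of $1/N$. ∎

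## 3. Construction of asymptotically efficient tracking rules.

The lower bound (i) allowed the controller to know $\theta$ at the start of each window. The rule $\phi^*$ below estimates $\theta$ roughly and repeats a nearly optimal plan. After each repetition, a test based on rewards removes almost all remaining chance of an unnoticed jump. The expected cost of this test does not grow as $\epsilon\to0$, which is why no logarithm appears in (1.3).

The rule has tuning constants $\beta,\delta_0,\rho>0$ and $T\ge2$. Lemma 2 of section 4 supplies finitely many disjoint compact sets $\Theta_i\subset\{\delta\ge\delta_0\}$, on each of which $g_\theta$ is constant, and a plan $\psi_i$ for each. Take $\rho$ so small that the closed $2\rho$-neighborhoods of the $\Theta_i$ are disjoint, and that on each of them $g_\theta$ is constant and $\delta\ge\delta_0/2$. The estimates below are those of Lemma 1, with accuracy $\rho$.

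**Outline of the rule $\phi^*$.** The rule starts afresh in each epoch of $N=\lceil\epsilon^{-2/3}\rceil$ steps. It opens by using every law for $\lceil u^{10}\rceil$ steps. This gives an estimate $\hat\theta$ and, from the average rewards, an apparently best law $\hat g$ and estimates $\hat\Delta(g)$ and $\hat\delta$. If $\hat\delta<u^{-4}$, an *alarm* is raised.

Otherwise the rule repeats *refined cycles* with the plan $\psi_i$ if $\hat\theta$ is within $\rho$ of some $\Theta_i$, and *plain cycles* if it is not. After any alarm it spends the rest of the epoch in the fallback phase.

**The verification test with constant $H\ge1$.** Each $g\ne\hat g$ is examined in stages $i=0,1,\dots,\lceil2\log_2u\rceil$. In stage $i$, use $g$ and then $\hat g$ for $\lceil2^iH\hat\Delta(g)^{-2}\rceil$ steps each. The examination of $g$ ends as soon as the stage average of $\hat g$ exceeds that of $g$ by $\hat\Delta(g)/2$. If this never happens, raise an alarm.

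**The plain cycle.** Use $\hat g$ for $\lceil(\hat\delta\epsilon)^{-1/2}\rceil$ *waiting steps*. Then run the verification test with a large fixed constant $H_0$.

**The refined cycle.** Execute $\psi_i$. A step with $s_k=0$ is an ordinary step of the chain. A step with $s_k>0$, taken when the plan is in state $x$, has two parts.

1. Use $\hat g$ for $\lceil s_k/\sqrt\epsilon\rceil$ waiting steps. From each complete block of $\lceil u^2\rceil$ of these steps, compute an estimate $\tilde\theta$. Raise an alarm if $d^{\hat g}(\tilde\theta,\hat\theta)>2\rho$.
2. Continue with $\hat g$, accepting each transition $x'\to y$ with probability $\alpha^2p^{\hat g}_{\hat\theta}(x,y)/p^{\hat g}_{\hat\theta}(x',y)$. The first accepted $y$ is the next state of the plan.

Part 2 is rejection sampling, and it undoes the effect of the wait on the state. Each plan begins with a wait, so its initial state need not be the actual one. After the plan, run the verification test with constant $H_0(1+\log T)$.

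**The fallback phase.** This is phased elimination (cf. [4]), restarted every $N_1=\lceil u^3/\sqrt\epsilon\rceil$ steps. In round $i=0,1,\dots$, use each surviving law for $4^i\lceil H_0u\rceil$ consecutive steps. Then discard the laws whose average in that round is more than $2^{-i}$ below the best.

**THEOREM 3.** *Under* (A1)–(A3), *$\int\kappa\,dF<\infty$ and* (1.3) *holds. For every $\zeta>0$, the tuning constants can be chosen so that*

$$\limsup_{\epsilon\to0}R(\epsilon,\phi^*)/\sqrt\epsilon\le\int\kappa\,dF+\zeta.$$

Letting $\zeta$ tend to $0$ slowly with $\epsilon$ gives rules that attain the limit.

**Rules for finite parameter sets.** Assume (B1). Let $\bar u=u+\sqrt u$ and $w=\lceil Hu\rceil$, with $H$ large. An *identification* uses each law for $w$ steps and returns the maximum likelihood estimate. A *glance* does the same with $\lceil\sqrt u\rceil$ steps.

*Monitoring* with belief $\theta$ means using $g_\theta$ and computing

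$$\Lambda_t(j,\nu)=\sum_{j\le i<t}\log\frac{p^{\phi_i}_\nu}{p^{\phi_i}_\theta}(X_i,X_{i+1}).$$

An alarm is raised when $\Lambda_t(j,\nu)\ge\bar u$ for some $\nu$ and some $j\ge t-w$ in the current monitoring period. The *simple rule* monitors, and replaces its belief by an identification after every alarm.

The rule $\tilde\phi$ works in epochs of $\lfloor\epsilon^{-1}u^{-1/4}\rfloor$ steps. Each epoch inherits a belief $\theta$ and opens with a glance. If the glance disagrees with $\theta$, the rule performs an identification. If it agrees, the rule monitors until the first alarm, at time $\sigma$, and then proceeds as follows.

1. Take a glance, with result $\lambda$. If $\lambda$ is not a successor of $\theta$, perform an identification and skip the next two steps.
2. Let $\eta$ attain $c(\theta,\lambda)$. Use each $g$ for $\lceil(\eta_g+\beta)u\rceil$ consecutive steps, reduced by $\lfloor u/I^{g_\theta}(\lambda,\theta)\rfloor$ when $g=g_\theta$.
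3. At the current time $t$, let $\Lambda^*(\nu)$ be the maximum of $\Lambda_t(j,\nu)$ over $j\in[\sigma-w,\sigma]$ in the monitoring period. Adopt the belief $\lambda$ if $\Lambda^*(\lambda)\ge2\bar u$ and $\Lambda^*(\lambda)\ge\Lambda^*(\nu)+\bar u$ for all other successors $\nu$. Otherwise perform an identification.

After an adoption or an identification, the epoch is completed with the simple rule.

**THEOREM 4.** *Under* (B1), *$R(\epsilon)=O(\epsilon u)$. If* (B2) *also holds, then $\limsup R(\epsilon,\tilde\phi)/(\epsilon u)\le c^*+C\beta$, and the switching frequency of $\tilde\phi$ is $o(\epsilon u)$. Hence, in the independent case or when every switch costs at least $b_0$,*

$$R(\epsilon)=(c^*+o(1))\,\epsilon\log(1/\epsilon).$$

**A rule for the intermediate regime.** Assume (C). Fix an $\epsilon$-net of $\Theta$ with $O(\epsilon^{-C})$ points, and let $n=\lceil\epsilon^{-1/(2-\gamma)}\rceil$. Try each law for $\lceil Hu\rceil$ steps, and then start a *run* of the law with the best average reward.

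During the run, reject a net point when another net point beats it in log-likelihood by $Hu$ on some interval of the run. End the run when all net points are rejected or $n$ steps have passed, and begin again.

**THEOREM 5.** *Under* (C), *for small $\epsilon$,*

$$c\,\epsilon^{1/(2-\gamma)}\le R(\epsilon)\le C\epsilon^{1/(2-\gamma)}\log(1/\epsilon).$$

Thus the exponent is $1/2$ in Example 3(a) and $2/3$ in Example 3(b).

## 4. Martingale inequalities, ladder variables, and proof of Theorems 1, 3, 4, and 5.

**LEMMA 1.** (i) *If the law $g$ and the parameter are fixed, $|f|\le1$, and $\bar f$ is the stationary mean of $f(X_t,X_{t+1})$, then from any initial state*

$$P\Big\{\max_{k\le n}\Big|\sum_{t<k}(f(X_t,X_{t+1})-\bar f)\Big|\ge nx\Big\}\le Ce^{-cnx^2}.$$

(ii) *For $\rho>0$ there is an estimate $\hat\theta$, based on $n$ consecutive steps of each law, with $\sup_\theta P_\theta\{d(\hat\theta,\theta)>\rho\}\le C_\rho e^{-c_\rho n}$. The same holds for $d^g$ with $n$ steps of $g$ alone.*

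*Proof.* By Poisson's equation, the sum in (i) is a martingale with bounded increments plus a bounded term. Azuma's inequality gives (i).

For (ii), compactness gives $\iota=\inf\{\sum_gI^g(\theta,\lambda):d(\theta,\lambda)\ge\rho\}>0$. Maximize the likelihood over a finite net of mesh $\iota/(3|G|)$. The net point nearest to $\theta$ has log-likelihood at most $n\iota/3$ below that of $\theta$. By (i), outside an exponentially small event, every net point at distance at least $\rho$ is at least $2n\iota/3$ below. The proof for $d^g$ is the same. ∎

Call a plan *short* if $g_{-1}=g_0=g_\theta$, $s_0$ is a positive constant, and $\sum s_k\le T$.

**LEMMA 2.** *Let $\Theta_0=\{\delta\ge\delta_0,\ \kappa<\infty\}$. There are finitely many disjoint compact sets $\Theta_i\subset\Theta_0$, $i\ge1$, with $g_\theta$ constant on each, and short plans $\psi_i$, such that $\int_{\Theta_0\setminus\bigcup_{i\ge1}\Theta_i}\delta^{-1/2}dF<\beta$ and*

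$$\Gamma_\theta(\psi_i)<(\kappa(\theta)+2\beta)D_\theta(\psi_i)-\beta T/2\quad\text{for }\theta\in\Theta_i.\tag{4.1}$$

*Proof.* Fix $\theta\in\Theta_0$ and put $v=\kappa(\theta)+2\beta$. Let $A\ge0$ be the supremum of $vD-\Gamma$ over short plans.

Cut an arbitrary plan into pieces at the points where its accumulated waiting time passes $0,T,2T,\dots$, splitting a wait where necessary. Restart $Z$ from zero in each piece. A step shared by two pieces uses $g_\theta$, and we charge its switching cost only to the earlier piece. These changes preserve the total waiting time and do not increase the cost.

Given the past and its first decision, each piece is a short plan, after padding with free steps of $g_\theta$. The expected number of pieces is at most $1+D/T$. Hence

$$vD-\Gamma\le A(1+D/T)$$

for every plan. By (2.1) there are plans with $(\kappa+\beta)D-\Gamma\to\infty$. For these, $D\to\infty$ and eventually $vD-\Gamma\ge\beta D$. Therefore $A\ge\beta T$, and some short plan satisfies (4.1) at $\theta$.

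For a fixed plan and optimal law, (4.1) is an open condition on $(\theta,m_\theta,\kappa(\theta))$, a point of a separable metric space. So countably many plans suffice, and they induce a measurable partition of $\Theta_0$. Take sufficiently large compact subsets of finitely many of its members. ∎

*Proof of Theorem 3.* Since $\epsilon^2N^3=o(N\sqrt\epsilon)$, by (2.5) it suffices to bound $\int W_\theta\,dF$ for one epoch. We discard terms that are $o(N\sqrt\epsilon)$, and in particular events whose probability is smaller than every power of $\epsilon$.

*Step 1: the opening and the test.* By Lemma 1, if there is no jump in the opening we may assume that $d(\hat\theta,\theta)\le\rho$ and that all reward averages are accurate within $u^{-4}/8$. An alarm in the opening then requires $\delta(\theta)\le2u^{-4}$. Without such an alarm, $\hat g=g_\theta$ and $|\hat\Delta(g)-\Delta_\theta(g)|\le\hat\Delta(g)/4$.

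Under $\theta$, stage $i$ of a verification fails to end the examination with probability at most $Ce^{-c2^iH}$. The expected loss of the test is therefore at most $CH/\delta(\theta)$. Alarms under $\theta$, whether from tests or from waits, may be discarded.

If $\Delta_\lambda(\hat g)>0$, some law is better than $\hat g$ under $\lambda$. The test is then passed with probability at most $\sum_iCe^{-c2^iH}$. For large $H_0$ this is at most $1/2$ in a plain cycle and $T^{-2}$ in a refined one. Every test lasts $O(u^{10})$ steps.

*Step 2: the fallback phase.* Consider $N_1$ steps of elimination under a constant parameter $\lambda$. With probability $1-O(\epsilon^2)$, all averages in every round $i$ are accurate within $2^{-i-1}$. An optimal law then survives, and an inferior law $g$ is used $O(u/\Delta_\lambda(g)^2)$ times. There are $O(u)$ switches. The expected loss is thus at most $Cu/(\delta(\lambda)\vee\epsilon)$, and by (A3) its $F$-integral is $O(u^2)$.

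The parameter has distribution $F$ both before and after a jump. So eliminations that contain no jump contribute $O(Nu^2/N_1)=o(N\sqrt\epsilon)$.

An elimination contains the jump only if an alarm came before the jump. By Step 1 and (A3), this has probability $O(u^{-4})$. The contribution is $O(\epsilon N\cdot u^{-4}N_1)=o(N\sqrt\epsilon)$.

*Step 3: reduction to waiting steps.* Each cycle begins with at least $c/\sqrt\epsilon$ waiting steps, so there are $O(N\sqrt\epsilon)$ cycles. Each trial of the rejection sampling succeeds with probability at least $\alpha^4$. The expected number of steps before the alarm that are not waiting steps is therefore $O(N\sqrt\epsilon\,u^{10})$, whatever the parameter path.

Jumps at such steps contribute $O(\epsilon N\cdot N\sqrt\epsilon\,u^{10})=o(N\sqrt\epsilon)$. The same bound covers, after a jump, the losses at such steps and the switching costs. The opening costs $O(u^{10})$.

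To bound what remains, imagine that the cycles continue regardless of alarms and of the end of the epoch. Let $Y_j$ be the number of waiting steps from $j$ until the next alarm. Conditionally on the past at its start, assign to a cycle the *charge*

$$E_\theta[\text{loss in the cycle}]+\epsilon\sum_j\int\Delta_\lambda(g_\theta)\,E_{j,\lambda}[Y_j;\ j\text{ is a waiting step of the cycle}]\,Q(\theta,d\lambda).$$

Suppose that every charge is at most $\Xi(\theta)\sqrt\epsilon$ times the conditional expected number of waiting steps in the cycle. The cycles begun in the epoch contain at most $N+O(u^2/\sqrt\epsilon)$ waiting steps. Summing over them gives

$$\limsup R(\epsilon,\phi^*)/\sqrt\epsilon\le\int\Xi\,dF.\tag{4.2}$$

*Step 4: plain cycles.* A plain cycle has $n\asymp(\delta\epsilon)^{-1/2}$ waiting steps. If $\Delta_\lambda(g_\theta)>0$, the conditional mean of $Y_j$ is at most $2n$. The charge is at most $C/\delta+C\epsilon n^2$. So we may take $\Xi=C\delta^{-1/2}$, with $C$ independent of the tuning constants.

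This function is integrable by (A3). Applying (4.2) to the rule that uses only plain cycles, and then Theorem 2(i), we find $\int\kappa\,dF<\infty$.

*Step 5: refined cycles.* Let $K$ bound the lengths of the plans, and let $\theta\in\Theta_i$. The verification test costs at most $C(1+\log T)/\delta_0$. A harmful jump survives each test with probability at most $T^{-2}$. The part of $Y_j$ in later cycles therefore has mean at most $C/(T\sqrt\epsilon)$, and adds at most $C$ to the charge. Given $\beta$ and $\delta_0$, choose $T$ so large that these two terms total at most $\beta T/4$.

Consider the rejection sampling, and let $t$ be its conditional expected number of trials. Since $d(\hat\theta,\theta)\le\rho$, the accepted point has density within a factor $e^{\pm\rho}$ of $\alpha^2t\,p^{\hat g}_{\hat\theta}(x,\cdot)$. Integration shows that $\alpha^2t$ is within $e^{\pm\rho}$ of $1$. The density is thus within $e^{\pm3\rho}$ of $p^{\hat g}_\theta(x,\cdot)$.

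Consequently the path seen by the plan has density within $e^{\pm3K\rho}$ of its ideal density. This remains true after a jump to $\lambda\in B(\theta)$, which does not change the kernel of $\hat g$. In particular, the expected number of waiting steps under $\theta$ is at least $e^{-3K\rho}D_\theta(\psi_i)/\sqrt\epsilon$.

For the part of $Y_j$ within the cycle, there are three kinds of harmful jump.

- Let $\lambda\in B(\theta)$, and let $n_k$ be the length of the $k$th wait. Summing over $j$ in that wait gives at most $n_k(n_k+1)/2+n_k\sum_{k'>k}n_{k'}$, with the later steps governed by $\lambda$. Multiply by $\epsilon$, sum over $k$, and change the measure back to $\theta$. The result is at most
$$e^{3K\rho}E_\theta\sum_k\big(s_kZ_k(\lambda)+s_k^2/2\big)+o(1).$$
- If $d^{g_\theta}(\theta,\lambda)>4\rho$, the first complete block after the jump raises an alarm. This takes $O(Ku^2)$ waiting steps and contributes $o(1)$.
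- The others contribute at most $CT^2q_\rho(\theta)$, where $q_\rho(\theta)=Q(\theta,\{\lambda:0<d^{g_\theta}(\theta,\lambda)\le4\rho\})$.

The charge is therefore at most $e^{3K\rho}\Gamma_\theta(\psi_i)+\beta T/4+CT^2q_\rho(\theta)+o(1)$, uniformly on $\Theta_i$. By (4.1), for small $\epsilon$ we may take

$$\Xi(\theta)=e^{6K\rho}(\kappa(\theta)+2\beta)+C_*q_\rho(\theta),\tag{4.3}$$

where $C_*$ depends on the plans, $T$ and $\delta_0$, but not on $\rho$. If $\theta\notin\Theta_i$ is within $2\rho$ of $\Theta_i$, the charge of either kind of cycle is bounded, and we may take $\Xi=C_*$. All other $\theta$ lead to plain cycles.

*Step 6: conclusion.* Choose $\delta_0$ with $\int_{\{\delta<\delta_0\}}\delta^{-1/2}dF<\beta$, then $T$, then the sets and plans. As $\rho\to0$, $q_\rho\to0$ pointwise and the neighborhoods decrease to the compact sets $\Theta_i$. The right side of (4.2) therefore has upper limit at most $\int\kappa\,dF+C\beta$. Together with Theorem 2(i), this proves the theorem. ∎

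*Proof of Theorem 1.* (i) If $m_\theta=0$, waiting is free. In general, put $m=m_\theta(\Theta)$ and $b=\delta(\theta)+2a$. An unbroken stretch of $g_\theta$ with total waiting time $s$ costs at least $ms^2/2$. The loss between two such stretches is at least $b$. Since $ms^2/2+b\ge s\sqrt{2mb}$, we get $\Gamma\ge D\sqrt{2mb}-b$.

For (ii) and (iii) we use a verification principle. Let $h$ be a function of $Z$, with $h(0)=0$, that has the following properties.

(a) A wait $s$ increases $h$ by at least $vs$ minus the cost of the wait.

(b) A transition under $g$ decreases $h$ in conditional mean by at most $\Delta_\theta(g)$.

(c) $E_\theta h(Z_K)\le C\log(2+D)$ for every plan.

Summing over the steps gives $vD-\Gamma\le C\log(2+D)$, and hence $\kappa(\theta)\ge v$. Since $E_\theta Z_K(\lambda)=D$, Jensen's inequality yields (c) for the functions of logarithmic growth used below.

(ii) For $\zeta>0$ take $h(Z)=\int f\log(1+Z/\zeta)\,dm_\theta$. The inequality $z+f/(z+\zeta)\ge2\sqrt f-\zeta$ gives (a) with $v=\int(2\sqrt f-\zeta)\,dm_\theta$. By concavity,

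$$\log(\zeta+zV)\ge\log(\zeta+z)+\frac z{\zeta+z}\log V,$$

and with (2.2) this gives (b). Let $\zeta\to0$.

(iii) Fix $g\in G'$, and write $m,\Delta,V_n$ for $m_g,\Delta_\theta(g),V^g_n$. Under $\theta$, $\log V_n$ is a random walk with bounded steps and drift $-I<0$. Define

$$\tau=\inf\{n:V_n<1\},\quad \tau_+=\inf\{n\ge1:V_n\ge1\},\quad U=V_\tau,\quad e_i=1-EU^i.$$

Introduce the operators

$$Pf(z)=Ef(zV_1),\qquad P_-f(z)=Ef(zU),\qquad P_+f(z)=E[f(zV_{\tau_+});\tau_+<\infty].$$

We use the Wiener–Hopf factorization $1-P=(1-P_+)(1-P_-)$ and the Spitzer–Baxter identities [11, Chaps. XII and XVIII],

$$E\tau=\exp\sum_n\frac{P(V_n\ge1)}n,\qquad e_i=\exp\Big\{-\sum_n\frac{E[V_n^i;V_n<1]}n\Big\}.$$

The steps are bounded, so the factorization applies to every locally bounded function on $(0,\infty)$. The identities give

$$\omega_g=\sqrt{e_2E\tau}\,/e_1.\tag{4.4}$$

Put $\kappa_g=\omega_g\sqrt{2m\Delta}$ and $b=b_g=\sqrt{2\Delta E\tau/(me_2)}$.

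For the upper bound, wait until some $Z(\lambda_g)$ reaches $b_g$, then use $g$ until $Z(\lambda_g)<b_g$, and repeat. Measured in waiting time, the inspections of each $g$ form a renewal process. Their long-run cost per unit time is

$$\frac{\Delta E\tau+mb^2e_2/2}{be_1}=\kappa_g.$$

Stop when the total wait is $T$, and truncate after a large number of steps. This gives plans with $D=(1+o(1))T$ and $\Gamma\le(\sum\kappa_g+o(1))T$ as $T\to\infty$. Hence $\kappa(\theta)\le\sum\kappa_g$.

For the lower bound we build $h$ from the factorization, a device familiar from optimal stopping (cf. [21]). Let

$$f(z)=\kappa_gz-\frac m2z^2-\frac\Delta I\log z,\qquad \xi(z)=\frac{me_2}2\sum_{n\ge0}P_-^n\big[(\cdot-b)_+^2\big](z).$$

Since $U<1$, the function $\xi$ is finite and nondecreasing, and it vanishes on $[0,b]$. Wald's identity $E\log U=-IE\tau$ gives

$$(1-P_-)f(z)=\kappa_ge_1z-\frac{me_2}2z^2-\Delta E\tau=-\frac{me_2}2(z-b)^2.$$

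Therefore $(1-P_-)(f+\xi)=\chi$, where $\chi(z)=-\frac12me_2(b-z)_+^2$. As $\chi$ is nondecreasing and nonpositive, $P_+\chi\ge\chi$. The factorization yields $(1-P)(f+\xi)\le0$.

Now set $h_g(z)=\kappa_gz-mz^2/2+\xi(z)$. The last inequality says that $h_g\le\Delta+Ph_g$, and this also holds at $z=0$. Monotonicity of $\xi$ gives

$$h_g(z+s)-h_g(z)\ge\kappa_gs-m(sz+s^2/2).$$

On $(b,\infty)$ we have $f+\xi=P_-(f+\xi)$. Since $U\ge\alpha^2$, optional stopping bounds $f+\xi$ there by the supremum of $f$ on $[\alpha^2b,b]$. So $h_g(z)\le C+(\Delta/I)\log(1+z)$. Thus $h=\sum_gh_g(Z(\lambda_g))$ satisfies (a)–(c) with $v=\sum\kappa_g$. ∎

As $\sup|\log V_1|\to0$ we have $e_i\sim iIE\tau$, and so $\kappa_g\sim2\sqrt{m\Delta/I}$. This is the value given by (ii), as asserted after Theorem 1.

**LEMMA 3.** *Assume* (B1), *and call a belief correct if it is the current parameter or one of its twins. Start the simple rule with a correct belief and run it for $n\le1/\epsilon$ steps. Its expected loss is $O(\epsilon nu)$, and its final belief is incorrect with probability $O(\epsilon u)$.*

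*Proof.* Here and in the next proof we count only jumps that change the parameter. Condition on the parameter path. By (B1), a jump either leads to a twin or changes the kernel of the optimal law.

By Lemma 1 we can choose $H$ so that two kinds of error each have probability at most $\epsilon^3$. One is that a changed kernel lasts $w$ steps without an alarm. The other is that an identification under a constant parameter is wrong.

Call an alarm *false* if the monitored kernel has not changed. By the maximal inequality for nonnegative martingales, each starting index $j$ produces a false alarm with probability at most $|\Theta|e^{-\bar u}$.

Put $w_1=(|G|+1)w$. Exclude the two kinds of error, pairs of jumps within $w_1$ steps, and false alarms in the $w_1$ steps before a jump. The excluded event has probability $O(\epsilon^2nu)$, so it costs $O(\epsilon^2n^2u)=O(\epsilon nu)$.

Outside this event, a correct belief is restored within $w_1$ steps of each jump or false alarm, and there is no loss at other times. The expected number of jumps and false alarms is $O(\epsilon n)$. The chance of one in the last $w_1$ steps is $O(\epsilon u)$. ∎

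*Proof of Theorem 4.* Restart the simple rule with an identification every $\lfloor1/\epsilon\rfloor$ steps. A jump spoils this identification with probability $O(\epsilon u)$. Lemma 3 then gives $R(\epsilon)=O(\epsilon u)$.

Now assume (B2), and let $N$ be the epoch length of $\tilde\phi$. Then $\epsilon Nu\sim u^{3/4}$, so losses of $O(\sqrt u)$ per epoch may be ignored. Suppose first that the inherited belief $\theta$ is correct.

*Wrong adoptions.* Without a jump, an adoption requires $\Lambda_t(j,\lambda)\ge2\bar u$ for some $t$, $j$ and $\lambda$. This has probability at most $N|\Theta|e^{-2\bar u}$.

Under $P_{j,\nu}$, on the event $j\le\sigma\le j+w$, adopting $\lambda\ne\nu$ requires

$$\Lambda_t(j',\lambda)-\Lambda_t(j,\nu)\ge\bar u$$

for some $t$ and some $j'$ with $|j'-j|\le w$. The left side is the log-likelihood ratio of $P_{j',\lambda}$ to $P_{j,\nu}$. The probability is therefore at most $(2w+1)|\Theta|e^{-\bar u}$.

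*Other exceptional events.* Exclude wrong adoptions, the two kinds of error in the proof of Lemma 3, and the following:

- a jump during the opening glance;
- a second jump within $Cu$ steps of the first;
- a jump within $Cu$ steps after a false alarm or a wrong opening glance.

A false alarm or a wrong glance has probability $O(e^{-c\sqrt u})$. The total excluded probability is thus $O(\epsilon\sqrt u+\epsilon^2Nu)=O(\epsilon u^{3/4})$, at a cost of $O(\sqrt u)$.

On the remaining paths, the simple rule is entered only with a correct belief, and only with probability $O(\epsilon N)$. By Lemma 3 it contributes $O(\epsilon^2N^2u)=O(\sqrt u)$. The opening glance and false alarms also contribute $O(\sqrt u)$.

*The first jump.* Work under $P_{j,\lambda}$, and let $I=I^{g_\theta}(\lambda,\theta)$. All $o(u)$ terms are in probability, uniformly in $j$.

By a union bound, $\Lambda_j(j',\nu)\le\sqrt u$ for all $\nu$ and all $j'\in[j-w,j]$, with probability tending to $1$. After time $j$, the statistic for $\nu$ has drift $I-I^{g_\theta}(\lambda,\nu)\le I$, with equality for $\nu=\lambda$. Lemma 1(i) therefore gives $\sigma-j=u/I+o(u)$. The glance returns $\lambda$ with probability tending to $1$.

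Let $n_g\ge\beta u$ be the numbers of uses in step 2. By (2.4), at the time $t$ of step 3,

$$\Lambda_t(j,\lambda)\ge(2+c\beta)u-o(u).$$

For another successor $\nu$, uniformly in $j'\in[j,\sigma]$,

$$\Lambda_t(j,\lambda)-\Lambda_t(j',\nu)=(j'-j)I+(\sigma-j')I^{g_\theta}(\lambda,\nu)+\sum_gn_gI^g(\lambda,\nu)+o(u).$$

The main term is affine in $j'$. It is at least $(1+c\beta)u-o(u)$ at $j'=j$ by (2.4). The same holds at $j'=\sigma$, because $(\sigma-j)I=u+o(u)$. Taking $j'<j$ increases $\Lambda_t(j',\nu)$ over $\Lambda_t(j,\nu)$ by at most $\sqrt u$.

So with probability tending to $1$, $\lambda$ is adopted after a loss of at most $(c(\theta,\lambda)+C\beta)u$. On the other paths that were not excluded, the loss is $O(u)$. The expected loss in the epoch is therefore at most

$$\epsilon Nu\Big\{\sum_{\lambda\text{ successor of }\theta}Q(\theta,\lambda)c(\theta,\lambda)+C\beta+o(1)\Big\}.$$

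Allowing also for a jump or alarm in the last $Cu$ steps, we see that the final belief is incorrect with probability $O(\epsilon u)$.

*Incorrect inherited beliefs.* The opening glance and the ensuing identification repair an incorrect belief with probability $1-O(e^{-c\sqrt u})$. Such an epoch costs $O(u+Ne^{-c\sqrt u})$ and ends incorrectly with probability $o(1)$. These epochs thus have long-run frequency $O(\epsilon u)$, and they add $o(1)$ to the mean loss per epoch.

Averaging over $\theta\sim F$ gives the stated bound. For the switching frequency, apply the same estimates to the number of switches in place of the loss. Every term is then $O(\sqrt u)$ per epoch, because the response to the first jump uses a bounded number of switches. Theorem 2(ii) completes the proof. ∎

*Proof of Theorem 5.* The lower bound is Theorem 2(iii). For the upper bound, note that on any interval of a run, a parameter and its nearest net point differ in log-likelihood by at most $1$. For large $H$, the maximal inequality and a union bound show that a run without a jump ends early with probability at most $\epsilon^3$.

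Let $\mathsf H^2(\theta,\nu)=\iint(\sqrt{p^g_\theta}-\sqrt{p^g_\nu})^2\,dM\,dM$. By (A1), $\mathsf H^2\ge cI^g$. The kernel $\sqrt{p^g_\theta p^g_\nu}$ is at least $\alpha$, so its two-step mass is at most $1-\alpha\mathsf H^2/2$. Hence, over $k$ steps of $g$,

$$E_\theta\prod(p^g_\nu/p^g_\theta)^{1/2}\le(1-\alpha\mathsf H^2(\theta,\nu)/2)^{\lfloor k/2\rfloor}.\tag{4.5}$$

Every net point is at $\mathsf H$-distance at least $\mathsf H(\theta,\lambda)/2$ from $\theta$ or from $\lambda$. Put $k=\lceil C_1u/I^g(\theta,\lambda)\rceil$, with $C_1$ large. Given the parameter path, (4.5) and Markov's inequality bound by $\epsilon^3$ the probability that a run of $g$ survives $k$ steps under $\theta$ followed by $k$ steps under $\lambda$ at a specified jump.

Call the jumps and the starts of runs *marks*. By the first paragraph, marks have frequency $O(1/n)$. The trials before the runs therefore cost $O(u/n)$ per step. A run starts with an inferior law only after a jump during the trials or an error of probability at most $\epsilon^3$. Such runs cost $O(\epsilon u)$ per step.

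In any other run, loss begins only at a jump from some $\theta$ with $g_\theta=g$ to some $\lambda$ with $g_\lambda\ne g$. Charge the rest of the run to that jump. If it occurs $a$ steps after the previous mark, its expected charge is at most

$$C\{k\wedge n+n\,1\{k>a\}+n\epsilon(k\wedge n)\},$$

apart from the negligible failures above. The last term allows for a further jump. By (C),

$$Q(\theta,\{g_\lambda\ne g_\theta,\ k>a\})\le C\big(u/(1+a)\big)^\gamma.$$

Integrating over $\lambda$ bounds the charge by $Cu^\gamma\{n^{1-\gamma}+n(1+a)^{-\gamma}\}$.

Each mark contributes at most $Cn^{1-\gamma}$ to the sum of $(1+a)^{-\gamma}$ over the steps of the runs. The time average of this quantity is thus $O(n^{-\gamma})$. A jump occurs with probability $\epsilon$ independently of the past, so

$$R(\epsilon)\le C\big(u/n+\epsilon u+\epsilon u^\gamma n^{1-\gamma}\big)=O(u/n).\qquad∎$$
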